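# Robust Forecast Aggregation over All Aggregators in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust aggregator combines Bayesian forecasts so as to minimize its worst-case regret against a benchmark that knows the information structure. For two conditionally independent agents and a binary state, Guo, Hartline, Huang, Kong, Shah and Yu compute an $\epsilon$-optimal aggregator within the $L$-Lipschitz class in time $\tilde O(L^{77}/\epsilon^{79})$. We remove the Lipschitz restriction. We give a fully polynomial time approximation scheme that competes with all aggregators, for any fixed numbers of agents and states, under the logarithmic loss or any bounded convex loss. In the setting of Guo et al. we reduce the running time to $\tilde O(\epsilon^{-3})$ for every $L$, including $L=\infty$. The proofs round reports by giving the agents extra evidence, and bound the change in regret by the amount of information added.

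## 1 Introduction

Decision makers often receive several probabilistic forecasts and must turn them into one. The right combination depends on facts that the forecasts do not reveal. Suppose two physicians run conditionally independent tests, and each puts the chance of a disease at 20%. If the base rate is 5%, the tests together give about 54%. If it is 50%, they give about 6%.

Arieli, Babichenko and Smorodinsky (2018) proposed judging an aggregator by its worst-case regret against an omniscient Bayesian. Guo et al. (2024) asked how to compute the best aggregator. For two conditionally independent agents and a binary state, they gave a fully polynomial time approximation scheme (FPTAS) when the aggregator is Lipschitz or the reports are discrete. Their analysis replaces each information structure by a nearby one and shows that a fixed aggregator has almost the same regret on both. Some restriction is needed for this, because an arbitrary aggregator can behave well on a grid and badly elsewhere.

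This paper solves the problem with neither restriction. We design the aggregator on a grid and interpolate. Every structure that hurts the interpolant turns out to have a more informative counterpart on the grid that hurts the grid values almost as much. This holds however irregular the grid values are.

### 1.1 Problem, Settings, and Results

There are $n$ conditionally independent agents and $m$ states, and each agent reports her posterior. An aggregator is $\epsilon$-optimal in a class if its worst-case regret is within $\epsilon$ of the best in that class. Put $D=(m-1)(nm+1)$. The table gives our running times for the quadratic loss.

| Setting | Guo et al. | This paper |
|---|---|---|
| Any fixed $n,m$, all aggregators | none | $\tilde O(\epsilon^{-1-D/2})$ (Theorem 5.1) |
| $n=m=2$, all aggregators | none | $\tilde O(\epsilon^{-3})$ (Theorem 6.1) |
| $n=m=2$, $L$-Lipschitz aggregators | $\tilde O(L^{77}\epsilon^{-79})$ | $\tilde O(\epsilon^{-3})$ (Theorem 6.1) |
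| $n=m=2$, reports are multiples of $1/N$ | $\tilde O(N^5\epsilon^{-13/2})$ | $\tilde O(\min\{N^6,\epsilon^{-3}\})$ (Theorem 6.1) |
| $n$ symmetric agents with $k$ signals | none | $(nk/\epsilon)^{O(mk)}$ (Theorem 7.1) |

Theorem 5.1 is the main result. It also covers other losses and linear constraints on the prior, and it returns a lower bound that certifies its output. The bounds from Theorem 6.1 use randomization. Their deterministic versions have $\epsilon^{-4}$ and $N^8$ in place of $\epsilon^{-3}$ and $N^6$.

### 1.2 Framework Overview

**Rounding reports.** Give each agent extra private evidence that moves her posterior to a grid point. This can only help the omniscient benchmark. The aggregator cannot generate the evidence, since it depends on the state, but can imitate it by mean-preserving rounding. The imitation costs at most a multiple of the information in the evidence.

**Rounding priors.** Once the possible reports are fixed, every probability is a product of powers of linear functions of the prior. Splitting the prior among nearby points cancels the first-order error, so a mesh of order $\sqrt\epsilon$ suffices.

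**Solving the game.** For exp-concave losses, multiplicative weights solves the resulting finite game in $\tilde O(1/\epsilon)$ rounds. For a binary state, nature's best response is cheap enough to use a cutting plane method, which also handles Lipschitz constraints.

## 2 Related Work

**Robust Forecast Aggregation.** For two agents and a binary state, Arieli et al. (2018) proved a lower bound of $(5\sqrt5-11)/8\approx0.0225$ on the regret. Guo et al. (2024) numerically obtained $0.0226$. Chen, Peng and Tang (2026) gave a closed-form rule with numerically evaluated regret $0.022599$. The closest algorithmic results are Theorems 5.1 and 6.1 of Guo et al., who name multiple symmetric agents as a future direction. We follow their plan of reducing to a finite zero-sum game, which builds on Hartline, Johnsen and Shah. Lemma 5.4 is the extreme point argument of Arieli et al., written for $m$ states.

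**Channel Upgrading.** That a mean-preserving spread of posteriors adds information goes back to Blackwell (1953). Coding theory uses such spreads to shrink the output alphabet of a channel (Tal and Vardy, 2013). Ordentlich and Tal (2021) obtained the optimal power law for the added information. Lemma 5.3 has the same rate, and we prove it because we need one grid for all structures. The new steps are Lemma 5.2, which converts added information into regret for an aggregator who does not know the structure, and the rounding of priors in Lemma 5.5.

**Online Learning and Optimization.** Section 4 adapts the capacity algorithm of Arimoto (1972) and Blahut (1972), and its convergence proof, to regret. Lemma 3.1 collects standard facts about exp-concave losses; see van Erven et al. (2015). Section 6 uses the cutting plane method of Jiang, Lee, Song and Wong (2020).

## 3 Problem Statement

**Information Structures.** Let $\Omega$ have $m\ge2$ states, and let $\Delta$ be the simplex of distributions on $\Omega$. The state $\omega$ is drawn from a prior $\mu\in\Delta$. There are $n\ge2$ agents, whose signals lie in arbitrary spaces and are independent given $\omega$. Agent $i$ reports her posterior $x_i\in\Delta$, whose law $\nu_i$ has mean $\mu$. By Bayes' rule, the state and the reports have joint law

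$$\theta(\omega,dx)=\mu_\omega^{1-n}\prod_{i=1}^n x_{i,\omega}\,\nu_i(dx_i),\tag{1}$$

read as zero when $\mu_\omega=0$.

Conversely, any $\nu_1,\dots,\nu_n$ with common mean $\mu$ define through (1) a conditionally independent structure in which signal $x_i$ induces posterior $x_i$. The posterior given all signals is proportional to $\mu_\omega^{1-n}\prod_i x_{i,\omega}$, so the omniscient benchmark needs only $\theta$ and the reports. We therefore write $\theta=(\mu;\nu_1,\dots,\nu_n)$.

**Regret.** Outputs lie in a compact convex subset $Y$ of a Euclidean space. The loss $\ell:Y\times\Omega\to[0,B]$, with $B\ge1$, is continuous and convex in its first argument. This includes any finite decision problem with randomized actions. An aggregator is a Borel map $f:\Delta^n\to Y$. Define

$$\mathrm{opt}(\theta)=\inf_g\mathbb E_\theta\,\ell(g(x),\omega),\qquad R(f,\theta)=\mathbb E_\theta\,\ell(f(x),\omega)-\mathrm{opt}(\theta).$$

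Equivalently,

$$R(f,\theta)=\sup_g\mathbb E_\theta\big[\ell(f(x),\omega)-\ell(g(x),\omega)\big],\tag{2}$$

where the integrand lies in $[-B,B]$. For a family $\Theta$, let $R(f,\Theta)=\sup_{\theta\in\Theta}R(f,\theta)$ and $V(\Theta)=\inf_fR(f,\Theta)$. We use the same definitions for the unbounded logarithmic loss $-\ln y_\omega$ on $Y=\Delta$, which Section 5.4 reduces to the bounded case.

**Running Time.** We count real arithmetic operations, including comparisons, floors, exponentials and logarithms. Evaluating $\ell$ and minimizing $\sum_\omega p_\omega\ell(y,\omega)$ over $y$ count as one step each. The notation $\tilde O$ hides polylogarithmic factors.

### 3.1 Two Properties of the Loss

Call $(\eta,\kappa)$, with $\eta>0$, *admissible* if one of the following holds.

- **(a)** $\kappa=0$, and $e^{-\eta\ell(\cdot,\omega)}$ is concave for every $\omega$. The loss is then called *exp-concave*.
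- **(b)** $\kappa=\eta B^2/2$.

The function $e^{-\eta\|u\|^2}$ is concave on the ball $2\eta\|u\|^2\le1$. So (a) holds with $\eta=1/2$ for $(y-\omega)^2$ on $[0,1]$, and with $\eta=1/4$ for the quadratic loss $\|y-e_\omega\|_2^2$ on $\Delta$.

**Lemma 3.1.** *Let $(\eta,\kappa)$ be admissible.*

*(i) Let $P,Q$ be distributions on a finite set $X$, and let $h:X\to Y$. For every $\omega$,*

$$\ell(\mathbb E_Qh,\omega)\le\mathbb E_P\,\ell(h,\omega)+\mathrm{KL}(P\|Q)/\eta+\kappa.$$

*(ii) Let $P,Q$ be distributions on $\Omega\times X$, and let $f:X\to Y$ minimize the expected loss under $Q$. For every $g:X\to Y$,*

$$\mathbb E_P\big[\ell(f(x),\omega)-\ell(g(x),\omega)\big]\le\mathrm{KL}(P\|Q)/\eta+\kappa.$$

*Proof.* We use the Gibbs inequality $\mathbb E_P[\eta u]\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^{\eta u}$.

For (i), take $u=-\ell(h,\omega)$. It suffices to show $\ln\mathbb E_Qe^{\eta u}\le-\eta\ell(\mathbb E_Qh,\omega)+\eta\kappa$. In case (a) this is Jensen's inequality. In case (b) it follows from Hoeffding's lemma and the convexity of $\ell$.

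For (ii), take $u=\ell(f(x),\omega)-\ell(g(x),\omega)$. It suffices to show $\ln\mathbb E_Qe^{\eta u}\le\eta\kappa$. In case (b) this is Hoeffding's lemma, since $|u|\le B$ and $\mathbb E_Qu\le0$. In case (a), put $f_t=(1-t)f+tg$. Concavity gives

$$\ln\big(1+t(e^{\eta u}-1)\big)\le\eta\big(\ell(f(x),\omega)-\ell(f_t(x),\omega)\big).$$

The right side has nonpositive mean under $Q$. Dividing by $t$ and letting $t\downarrow0$ gives $\mathbb E_Qe^{\eta u}\le1$. ∎

## 4 Warm-up: Fewer Rounds for a Finite Family

Let $\Theta_0$ consist of $K$ structures whose report profiles lie in a finite set $X$. We call a map $h:X\to Y$ a *table*. Guo et al. solve this game in $O(\epsilon^{-2}\log K)$ rounds. For exp-concave losses, a constant learning rate needs only $O(\epsilon^{-1}\log K)$.

**Theorem 4.1 (Finite Families).** *For admissible $(\eta,\kappa)$, Algorithm 1 returns a table $h$ and a number $v$ with*

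$$v\le V(\Theta_0)\le R(h,\Theta_0)\le v+\frac{\ln K}{\eta T}+\kappa.$$

*Each round takes time linear in the total size of the supports.*

> **Algorithm 1.** Let $w^1$ be uniform on $\Theta_0$. For $t=1,\dots,T+1$:
>
> 1. Let $h^t$ minimize the expected loss under $P^t=\sum_\theta w^t_\theta\,\theta$, one profile at a time.
> 2. Set $v^t=\sum_\theta w_\theta^tR(h^t,\theta)$.
> 3. Set $w^{t+1}_\theta=w^t_\theta e^{\eta R(h^t,\theta)}/Z_t$, where $Z_t$ normalizes.
>
> Return $h=\frac1T\sum_{t\le T}h^t$ and $v=\max_tv^t$.

*Proof.* Each $v^t$ is the least average regret under $w^t$, so $v\le V(\Theta_0)$.

For $t\le T$, put $a_t=\sum_\theta w_\theta^{t+1}R(h^t,\theta)$. Data processing and the update rule give

$$\mathrm{KL}(P^{t+1}\|P^t)\le\mathrm{KL}(w^{t+1}\|w^t)=\eta a_t-\ln Z_t.$$

Lemma 3.1(ii) with $f=h^t$ and $g=h^{t+1}$ then gives $a_t-v^{t+1}\le a_t-(\ln Z_t)/\eta+\kappa$. Hence $\ln Z_t\le\eta(v+\kappa)$. Since $w_\theta^{T+1}\le1$, every $\theta$ satisfies

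$$\eta\sum_{t\le T}R(h^t,\theta)\le\ln K+\sum_{t\le T}\ln Z_t\le\ln K+\eta T(v+\kappa).$$

Convexity of $R(\cdot,\theta)$ gives the bound. Each step of a round is one pass over the supports. ∎

## 5 Many Agents and States: Unrestricted Aggregators

Let $\mathcal P\subseteq\Delta$ be a nonempty polytope given by linear inequalities. Let $\Theta^{\mathrm{ci}}$ contain all conditionally independent structures with prior in $\mathcal P$. The usual problem has $\mathcal P=\Delta$.

**Theorem 5.1 (Unrestricted Aggregators).** *Fix $n$, $m$, $\mathcal P$ and the loss, and let $D=(m-1)(nm+1)$. Given $\epsilon\in(0,1)$, a deterministic algorithm outputs an aggregator $f$ and a number $v$ with*

$$v\le V(\Theta^{\mathrm{ci}})\le R(f,\Theta^{\mathrm{ci}})\le v+\epsilon.$$

*It runs in time $\tilde O(\epsilon^{-1-D/2})$ for exp-concave losses and for the logarithmic loss. It runs in time $\tilde O(\epsilon^{-2-D})$ for every bounded convex loss. Evaluating $f$ takes $O(1)$ table lookups.*

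**Proof Sketch.** Section 5.1 bounds the regret of an interpolated table by its regret on structures with grid reports. Section 5.2 constructs the grid. Section 5.3 reduces those structures to a finite family, to which we apply Theorem 4.1.

### 5.1 Rounding Costs Only the Information It Adds

Let $A\subseteq\Delta$ be a Borel set and let $G\subseteq\Delta$ be finite. A *rounding* of $A$ to $G$ is a Borel map that assigns to each $x\in A$ a distribution $\rho(x,\cdot)$ on $G$ with mean $x$. Its *cost* is

$$\gamma=\sup_{x\in A}\sum_{z\in G}\rho(x,z)\,\mathrm{KL}(z\|x).$$

The *interpolant* of a table $h:G^n\to Y$ is

$$\hat h(x)=\sum_{z\in G^n}h(z)\prod_i\rho(x_i,z_i).$$

For a structure $\theta$ with reports in $A$, put $\nu_i^+=\int\rho(x,\cdot)\,\nu_i(dx)$. These laws still have mean $\mu$. So $\theta^+=(\mu;\nu_1^+,\dots,\nu_n^+)$ is a structure with the same prior and with reports in $G$.

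**Lemma 5.2 (Rounding).** *For every admissible $(\eta,\kappa)$, every table $h$ and every $\theta$ with reports in $A$,*

$$R(\hat h,\theta)\le R(h,\theta^+)+n\gamma/\eta+\kappa.$$

*Proof.* Give $(\omega,x,z)$ the joint law

$$\Big(\mu_\omega^{1-n}\prod_iz_{i,\omega}\Big)\prod_i\rho(x_i,z_i)\,\nu_i(dx_i).\tag{3}$$

Summing over $z$ gives $\theta$, because $\rho$ preserves means. Integrating over $x$ gives $\theta^+$.

*The benchmark.* The factorization (3) shows that $x$ and $\omega$ are independent given $z$. For any aggregator $g$, Jensen's inequality therefore shows that the table $z\mapsto\mathbb E[g(x)\mid z]$ has expected loss at most that of $g$. Hence

$$\mathrm{opt}(\theta^+)\le\mathrm{opt}(\theta).\tag{4}$$

*The aggregator.* Almost surely $x_{i,\omega}>0$ for all $i$. Given $(\omega,x)$, the $z_i$ are independent with laws

$$\rho_\omega(x_i,z_i)=\rho(x_i,z_i)\,z_{i,\omega}/x_{i,\omega}.$$

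Apply Lemma 3.1(i) with $P=\prod_i\rho_\omega(x_i,\cdot)$ and $Q=\prod_i\rho(x_i,\cdot)$. Divergence is additive over products, so

$$\ell(\hat h(x),\omega)\le\mathbb E[\ell(h(z),\omega)\mid\omega,x]+\frac1\eta\sum_i\mathrm{KL}\big(\rho_\omega(x_i,\cdot)\,\|\,\rho(x_i,\cdot)\big)+\kappa.\tag{5}$$

Given $x_i$, the state has law $x_i$. The conditional mean of the $i$th divergence given $x_i$ is thus

$$\sum_{z_i\in G}\rho(x_i,z_i)\sum_\omega z_{i,\omega}\ln\frac{z_{i,\omega}}{x_{i,\omega}}\le\gamma.$$

Take expectations in (5) and use (4). ∎

### 5.2 A Grid of Squares Has Small Cost

For an integer $q\ge1$, let $\Sigma_q=\{(j/q)^2:j=0,\dots,q\}$. Let $G_q$ contain the points of $\Delta$ with at least $m-1$ coordinates in $\Sigma_q$. It contains the unit vectors, and $|G_q|\le m(q+1)^{m-1}$.

**Lemma 5.3.** *Suppose that, for each $x$, a rounding confines each coordinate to one closed interval between consecutive points of $\Sigma_q$. Then its cost is at most $m/q^2$. There is such a rounding of $\Delta$ to $G_q$ in which each $\rho(x,\cdot)$ has at most $2^{m-1}$ atoms.*

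*Proof.* Let $z\sim\rho(x,\cdot)$, and suppose $z_\omega$ is confined to $[a,b]$ with $\sqrt b-\sqrt a=1/q$. Since $\mathbb Ez_\omega=x_\omega$,

$$\mathbb E(z_\omega-x_\omega)^2\le(x_\omega-a)(b-x_\omega)=x_\omega(a+b)-(x_\omega^2+ab)\le x_\omega(\sqrt b-\sqrt a)^2=\frac{x_\omega}{q^2}.$$

The cost bound follows from $\mathrm{KL}(z\|x)\le\sum_{\omega:x_\omega>0}(z_\omega-x_\omega)^2/x_\omega$.

For the construction we use dependent rounding (Srinivasan, 2001). While at least two coordinates lie outside $\Sigma_q$, take the first two. Move mass from one to the other until one of them reaches $\Sigma_q$, choosing the direction at random so as to preserve the mean. Each step fixes another coordinate, so we reach $G_q$ within $m-1$ steps. No coordinate crosses a point of $\Sigma_q$. ∎

### 5.3 Nature Needs Few Structures

Let $G\subseteq\Delta$ be finite and contain the unit vectors. A *pattern* is a tuple $S=(S_1,\dots,S_n)$ in which each $S_i\subseteq G$ is a basis of $\mathbb R^m$. Write

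$$\mu=\sum_{z\in S_i}\nu_{i,z}(\mu)\,z.$$

The coefficients $\nu_{i,z}$ are linear in $\mu$, and for $\mu\in\Delta$ they sum to one. Let $C_S$ be the set of $\mu\in\mathcal P$ at which all of them are nonnegative. For $\mu\in C_S$ they are report laws with mean $\mu$, so they define a structure $\theta_{S,\mu}\in\Theta^{\mathrm{ci}}$.

**Lemma 5.4 (Dimension Reduction).** *Let $\theta\in\Theta^{\mathrm{ci}}$ have prior $\mu$ and reports in $G$. For every table $h$ there is a pattern $S$ with $\mu\in C_S$ and $R(h,\theta)\le R(h,\theta_{S,\mu})$.*

*Proof.* By (1), $R(h,\theta)=\sum_{z\in G^n}\phi(z)\prod_i\nu_i(z_i)$, where

$$\phi(z)=\max_{y\in Y}\sum_{\omega:\mu_\omega>0}\mu_\omega^{1-n}\Big(\prod_iz_{i,\omega}\Big)\big(\ell(h(z),\omega)-\ell(y,\omega)\big).$$

For fixed $\mu$ this is linear in each $\nu_i$. Replace each $\nu_i$ in turn by a maximizing vertex of the polytope $\{\nu\ge0:\sum_z\nu(z)z=\mu\}$. The support of a vertex is linearly independent, so it extends to a basis contained in $G$. ∎

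It remains to discretize the prior. We use a separate net for each pattern.

**Lemma 5.5 (Prior Net).** *Let $0<\tau\le1/2$. For every pattern $S$, one can list in time $O((\tau^{-1}\log\tau^{-1})^{m-1})$ a set $\mathcal N_S\subseteq C_S$ such that, for every table $h$ and every $\mu\in C_S$,*

$$R(h,\theta_{S,\mu})\le\max_{\mu'\in\mathcal N_S}R(h,\theta_{S,\mu'})+4Bnm\tau^2.$$

*Proof.* Call the $(n+1)m$ linear functions $\mu_\omega$ and $\nu_{i,z}(\mu)$ *forms*. On $C_S$, each form is the probability of a state or of one agent's report. Let $J$ be the least integer with $(1+\tau)^{-J}\le\tau^2$, so $J=O(\tau^{-1}\log\tau^{-1})$. Call $0$ and the numbers $(1+\tau)^{-j}$, for $0\le j\le J$, *levels*.

*The net.* Consider the $O(J)$ equations that set a form equal to a level or make an inequality of $\mathcal P$ tight. Let $\mathcal N_S$ contain each point of $C_S$ that is the unique solution of $\sum_\omega\mu_\omega=1$ together with $m-1$ of these equations. Trying all choices takes time $O(J^{m-1})$.

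*Splitting the prior.* Given $\mu\in C_S$, bracket the value of each form between two consecutive levels. The points of $\mathcal P$ that satisfy all these brackets form a polytope inside $C_S$. It contains $\mu$, and its vertices lie in $\mathcal N_S$. So there is a random vertex $\mu'$ with $\mathbb E\mu'=\mu$. Put $\theta=\theta_{S,\mu}$, and let $\bar\theta=\mathbb E\,\theta_{S,\mu'}$ be the averaged law on $\Omega\times G^n$.

Call a form *small* if its bracket starts at $0$. Call an outcome $(\omega,z)\in\Omega\times\prod_iS_i$ *light* if one of the forms $\mu_\omega,\nu_{1,z_1},\dots,\nu_{n,z_n}$ is small. By a union bound, light outcomes have total probability at most $(n+1)m\tau^2$ under $\theta$.

For any other outcome, set $r_0=\mu'_\omega/\mu_\omega$ and $r_i=\nu_{i,z_i}(\mu')/\nu_{i,z_i}(\mu)$. Each ratio has mean one and lies in $[(1+\tau)^{-1},1+\tau]$. Therefore

$$0\ge\mathbb E\ln r_i\ge\mathbb E\Big[1-\frac1{r_i}\Big]=-\mathbb E\frac{(r_i-1)^2}{r_i}\ge-\tau^2\qquad(0\le i\le n).$$

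By (1) and Jensen's inequality,

$$\bar\theta(\omega,z)=\theta(\omega,z)\,\mathbb E\big[r_0^{1-n}r_1\cdots r_n\big]\ge\theta(\omega,z)e^{-n\tau^2}\ge\theta(\omega,z)(1-n\tau^2).$$

It follows that

$$d_{TV}(\theta,\bar\theta)=\sum_{\omega,z}\big(\theta(\omega,z)-\bar\theta(\omega,z)\big)_+\le n\tau^2+(n+1)m\tau^2\le2nm\tau^2.$$

*Comparing regrets.* Let $g$ attain the supremum (2) for $R(h,\theta)$, and put $u=\ell(h(z),\omega)-\ell(g(z),\omega)$. Then

$$R(h,\theta)=\mathbb E_\theta u\le\mathbb E_{\bar\theta}u+2B\,d_{TV}(\theta,\bar\theta)\le\mathbb E\,R(h,\theta_{S,\mu'})+4Bnm\tau^2.\qquad∎$$

### 5.4 Proof of Theorem 5.1

Choose an admissible pair with $\kappa\le\epsilon/8$. For an exp-concave loss use (a), and otherwise use (b) with $\eta=\epsilon/(4B^2)$. Set

$$q=\Big\lceil\sqrt{4nm/(\eta\epsilon)}\Big\rceil,\qquad\tau^{-1}=\Big\lceil\sqrt{16Bnm/\epsilon}\Big\rceil.$$

Let $\Theta_0$ contain $\theta_{S,\mu}$ for all patterns $S$ from $G_q$ and all $\mu\in\mathcal N_S$, and put $K=|\Theta_0|$. Run Algorithm 1 on $\Theta_0$ with $T=\lceil4\ln(2K)/(\eta\epsilon)\rceil$. Give the resulting table $h$ an arbitrary value on unused profiles. Output $v$ and $f=\hat h$, using the rounding of Lemma 5.3.

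*Accuracy.* Since $\Theta_0\subseteq\Theta^{\mathrm{ci}}$, we have $v\le V(\Theta^{\mathrm{ci}})$. Lemmas 5.2–5.5 and Theorem 4.1 give

$$R(f,\Theta^{\mathrm{ci}})\le R(h,\Theta_0)+\frac{nm}{\eta q^2}+4Bnm\tau^2+\kappa\le v+\frac{3\epsilon}4+2\kappa\le v+\epsilon.$$

*Time.* There are $O(q^{(m-1)nm})$ patterns, and each has a net of size $\tilde O(\tau^{-(m-1)})$. Each structure has at most $m^{n+1}$ outcomes. The total time is

$$\tilde O\big(q^{(m-1)nm}\,\tau^{-(m-1)}/(\eta\epsilon)\big).$$

This is $\tilde O(\epsilon^{-1-D/2})$ for constant $\eta$, and at most $\tilde O(\epsilon^{-2-D})$ for $\eta=\Theta(\epsilon)$. Evaluating $f$ uses at most $2^{n(m-1)}$ table entries.

*Logarithmic loss.* Put $\alpha=\epsilon/(8m)$ and $Y_\alpha=\{y\in\Delta:y_\omega\ge\alpha\text{ for all }\omega\}$. On $Y_\alpha$ the loss satisfies (a) with $\eta=1$ and $B=\ln(1/\alpha)$. The best response to a distribution $p$ is $y_\omega=\max\{\alpha,cp_\omega\}$, where $c$ normalizes.

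The map $y\mapsto(1-m\alpha)y+\alpha\mathbf 1$ sends $\Delta$ into $Y_\alpha$ and raises the loss by at most $\beta=-\ln(1-\epsilon/8)\le\epsilon/4$. Let $R_\alpha$ and $V_\alpha$ refer to the problem with output set $Y_\alpha$. Applying the map to the benchmark gives $R(f,\theta)\le R_\alpha(f,\theta)+\beta$ for $Y_\alpha$-valued $f$. Applying it to the aggregator gives $V_\alpha\le V+\beta$. So it suffices to solve the problem on $Y_\alpha$ to accuracy $\epsilon/2$ and return $f$ and $v-\beta$. The bound $B$ adds only logarithmic factors to the time. ∎

## 6 Binary State: Lipschitz Aggregators and Discrete Reports

Now let $\Omega=\{0,1\}$, $Y=[0,1]$ and $\ell(y,\omega)=(y-\omega)^2$, so that $(\eta,\kappa)=(1/2,0)$ is admissible. Identify each belief with the probability it gives to state $1$.

Let $A_N=\{0,1/N,\dots,1\}$ and $A_\infty=[0,1]$. Let $\Theta_N$ contain all conditionally independent structures with reports in $A_N$ and any prior. Let $\mathcal F_L$ contain the aggregators that are $L$-Lipschitz in the $\ell_1$ norm, and let $\mathcal F_\infty$ contain all aggregators. Put

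$$V_{N,L}=\inf_{f\in\mathcal F_L}R(f,\Theta_N).$$

**Theorem 6.1 (Binary State).** *Fix $n$. Let $N\in\mathbb N\cup\{\infty\}$, $L\in[0,\infty]$ and $\epsilon\in(0,1)$, and put $s=\min\{N,\epsilon^{-1/2}\}$. An aggregator $f\in\mathcal F_L$ with $R(f,\Theta_N)\le V_{N,L}+\epsilon$ can be found in time $\tilde O(s^{3n})$ with probability at least $1-\epsilon$, and deterministically in time $\tilde O(s^{4n})$. The hidden factors are polynomial in $\log(1/\epsilon)$ and, for finite $N$, in $\log N$. They do not depend on $L$.*

**Proof Sketch.** Multilinear interpolation preserves the Lipschitz constant, so Lemma 5.2 reduces the problem to a convex program with $d=O(s^n)$ variables. Nature has $O(d^2)$ patterns, and for each of them the choice of prior is a one-variable algebraic problem. A cutting plane method then needs time $\tilde O(d^3)$.

### 6.1 The Problem Reduces to a Small Convex Program

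Set $q=\lceil\sqrt{8n/\epsilon}\rceil$. If $N=\infty$, take $G=G_q$ and $\sigma=1/q^2$. Otherwise take

$$G=\{\lfloor Nt\rfloor/N,\ \lceil Nt\rceil/N:t\in G_q\},\qquad\sigma=1/N.$$

In both cases $\{0,1\}\subseteq G\subseteq A_N$, distinct points of $G$ are at least $\sigma$ apart, and $|G|\le\min\{N+1,4q+4\}=O(s)$.

Round each $x\in[0,1]\setminus G$ to its two neighbors in $G$, preserving the mean, and leave points of $G$ fixed. Then $\hat h$ is the multilinear interpolant of $h$.

Let $\mathcal H$ contain the tables $h\in[0,1]^{G^n}$ with $|h(z)-h(z')|\le L\|z-z'\|_1$ whenever $z$ and $z'$ are adjacent along one coordinate. Define the convex function

$$F(h)=\max_S\sup_{\mu\in C_S}R(h,\theta_{S,\mu}),$$

where $S$ ranges over the patterns from $G$ with $C_S\ne\emptyset$. It is continuous and takes values in $[0,1]$. Let $F^*=\min_{\mathcal H}F$.

**Lemma 6.2.** *We have $F^*\le V_{N,L}$. Every $h\in\mathcal H$ satisfies $\hat h\in\mathcal F_L$ and $R(\hat h,\Theta_N)\le F(h)+\epsilon/2$.*

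*Proof.* Every $f\in\mathcal F_L$ restricts to a table in $\mathcal H$, and every $\theta_{S,\mu}$ lies in $\Theta_N$. This proves the first claim.

On a line parallel to an axis, $\hat h$ is continuous and piecewise linear. Each slope is a convex combination of difference quotients of $h$ at adjacent points, so its absolute value is at most $L$. Changing one coordinate at a time shows that $\hat h\in\mathcal F_L$.

Let $x\in A_N\setminus G$ have neighbors $a<x<b$ in $G$. We claim that $(a,b)$ contains no point of $G_q$. This is clear for $N=\infty$. For finite $N$, such a point $t$ would force $a=\lfloor Nt\rfloor/N$ and $b=\lceil Nt\rceil/N$, leaving no room for $x$.

By Lemma 5.3, the rounding of $A_N$ therefore has cost at most $2/q^2$. Lemmas 5.2 and 5.4 give $R(\hat h,\Theta_N)\le F(h)+4n/q^2\le F(h)+\epsilon/2$. ∎

### 6.2 Calculating Nature's Best Response is Efficient

**Lemma 6.3.** *Given $h\in[0,1]^{G^n}$ and $\lambda\in(0,1/2)$, one can find a structure $\theta_{S,\mu}$ with $R(h,\theta_{S,\mu})\ge F(h)-\lambda$ in time $O(|G|^{2n}\log(1/(\lambda\sigma)))$.*

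*Proof.* There are at most $|G|^{2n}$ patterns. Fix one, with $S_i=\{a_i,b_i\}$ and $a_i<b_i$. Then $C_S=[\max_ia_i,\min_ib_i]$. Write $p_\omega(z)=\theta_{S,\mu}(\omega,z)$. On the interior of $C_S$,

$$r(\mu):=R(h,\theta_{S,\mu})=\sum_{z\in\prod_iS_i}\frac{\big(p_1(z)(1-h(z))-p_0(z)h(z)\big)^2}{p_0(z)+p_1(z)}.$$

Here we omit the profiles containing both $0$ and $1$, which never occur. All other denominators are positive. By (1), $r$ is a rational function whose degree is bounded in terms of $n$.

We next show that $r$ is $O(1/\sigma)$-Lipschitz. Write $p_1(z)=\mu\prod_i\pi_i$, where $\pi_i=z_i\nu_{i,z_i}(\mu)/\mu\in[0,1]$. The slope of $\nu_{i,z_i}$ is at most $1/\sigma$ in absolute value, so $\mu\,|d\pi_i/d\mu|\le1+1/\sigma$. Hence

$$|dp_1(z)/d\mu|\le1+n(1+1/\sigma).$$

Also $p_1(z)\le\mu$, which gives continuity at $\mu=0$. The same argument applies to $p_0(z)$ with the states exchanged. The Lipschitz bound now follows from (2).

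If $r$ is constant, any point of $C_S$ maximizes it. Otherwise its maximum is at an endpoint or at a root of the numerator of $r'$, a nonzero polynomial of bounded degree. Bisection with Sturm sequences locates its roots in $C_S$ to within a small constant multiple of $\lambda\sigma$ in $O(\log(1/(\lambda\sigma)))$ operations. Evaluate the regret at these points and at the endpoints, and return the best candidate over all patterns. ∎

### 6.3 Proof of Theorem 6.1

We use the following result (Jiang et al., 2020, Theorem 1.1). Let $\mathcal K\subseteq[0,1]^d$ be a convex set given by a separation oracle, and let $0<\delta<1$. A randomized algorithm makes $O(d\log(d/\delta))$ oracle calls and uses $O(d^3\log(d/\delta))$ further time. If $\mathcal K$ contains a ball of radius $\delta$, it finds a point of $\mathcal K$ with high probability. The ellipsoid method does the same deterministically with $O(d^2\log(d/\delta))$ calls and $O(d^4\log(d/\delta))$ further time.

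*Small $L$.* Suppose $L\le\epsilon/n$. Every $f\in\mathcal F_L$ has $f(\mathbf 1)-f(\mathbf 0)\le\epsilon$. One of the priors $0$ and $1$ then gives it regret at least $(1-\epsilon)^2/4$. The constant $1/2$ has regret at most $1/4$, so it is $\epsilon$-optimal. From now on assume $L>\epsilon/n$.

*Level sets contain a ball.* Put $d=|G|^n$, $\lambda=\epsilon/6$ and $\mathcal K_v=\{h\in\mathcal H:F(h)\le v\}$. The set $\mathcal H$ contains the ball $U$ of radius $\epsilon\sigma/(2n)$ around the constant table $1/2$. Let $h^*$ minimize $F$ on $\mathcal H$. By convexity, $F\le F^*+\lambda$ on $(1-\lambda)h^*+\lambda U$. So $\mathcal K_v$ contains a ball of radius $\delta=\lambda\epsilon\sigma/(2n)$ whenever $v\ge F^*+\lambda$.

*The oracle.* Given a query $h$, first check the $O(d)$ linear constraints of $\mathcal H$, and return a violated one if there is any. Otherwise obtain $\theta$ from Lemma 6.3.

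- If $R(h,\theta)\le v$, accept $h$. In this case $F(h)\le v+\lambda$.
- If $R(h,\theta)>v$, return the inequality $R(h,\theta)+\nabla_hR(h,\theta)\cdot(h'-h)\le v$ in the variable $h'$. By convexity it holds on $\mathcal K_v$, and it fails at $h$. If the gradient is zero, then $\mathcal K_v$ is empty and we stop.

Each call takes time $\tilde O(d^2)$, and every point of $\mathcal K_v$ is accepted. Run the cutting plane method until the first acceptance, also testing any point that it outputs. Until then, all answers are valid separations from $\mathcal K_v$. So if $v\ge F^*+\lambda$, some table is accepted unless the randomized method fails. Accepted tables are always valid, so $O(\log(2/\epsilon))$ repetitions per value of $v$ make the total failure probability below at most $\epsilon$.

*Binary search.* Maintain numbers $v_-<v_+$ and a table $h\in\mathcal H$ with

$$F^*\ge v_--\lambda,\qquad F(h)\le v_++\lambda.$$

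Start with $v_-=0$, $v_+=1$ and $h\equiv1/2$, and test the midpoint $v$. If a table is accepted, keep it and set $v_+=v$. Otherwise set $v_-=v$.

After $O(\log(2/\epsilon))$ steps we have $v_+-v_-\le\lambda$, and hence $F(h)\le F^*+3\lambda=F^*+\epsilon/2$. By Lemma 6.2, $\hat h$ is the required aggregator. The time is $\tilde O(d^3)$, or $\tilde O(d^4)$ with the ellipsoid method, and $d=O(s^n)$. ∎

### 6.4 The Restricted Values Converge to the Unrestricted Value

Lemma 5.2 also bounds how much the two restrictions of Guo et al. change the value of the game.

**Corollary 6.4.** *For every integer $N\ge1$,*

$$V_{N,\infty}\le V_{\infty,\infty}\le V_{\infty,N}\le V_{N,\infty}+2n/N.$$

*Proof.* Only the last inequality needs an argument. Round $[0,1]$ to neighboring points of $A_N$. For $x$ strictly between neighbors $a<b$, the $\chi^2$ bound on divergence shows that the cost at $x$ is at most

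$$(x-a)(b-x)\Big(\frac1x+\frac1{1-x}\Big)\le(b-x)+(x-a)=\frac1N.$$

Every $[0,1]$-valued table on $A_N^n$ has an $N$-Lipschitz interpolant. Apply Lemma 5.2 and take the infimum over tables. ∎

## 7 Symmetric Agents: Polynomial Time in the Number of Agents

Return to the general model, with $m$ and a bounded convex loss fixed, and let $n$ grow. Let $\Theta^{\mathrm{iid}}$ contain the structures with $\nu_1=\dots=\nu_n$ and any prior. Let $\Theta_k^{\mathrm{iid}}$ contain those in which this law has at most $k$ atoms.

**Theorem 7.1 (Symmetric Agents).** *An aggregator that is $\epsilon$-optimal for $\Theta_k^{\mathrm{iid}}$ among all aggregators can be computed in time $(nk/\epsilon)^{O(mk)}$. For a binary state and an exp-concave loss, an $\epsilon$-optimal aggregator for all of $\Theta^{\mathrm{iid}}$ can be computed in time $(n/\epsilon)^{O(\sqrt{n/\epsilon})}$.*

*Proof.* Put $M=\lceil2B(2n+1)(k+m)/\epsilon\rceil$. For a probability vector $p$, obtain $[p]$ by rounding its partial sums down to multiples of $1/M$. This is again a probability vector, and each coordinate moves by at most $1/M$. Let $\Theta_0\subseteq\Theta_k^{\mathrm{iid}}$ contain the structures whose weights and atom coordinates are multiples of $1/M$. It has at most $(M+1)^{(m+1)k}$ members.

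*Rounding a structure.* Let $\theta\in\Theta_k^{\mathrm{iid}}$ have atoms $x^1,\dots,x^k$ with weights $p$. Define two laws of the state and one signal by

$$\pi(\omega,j)=p_jx^j_\omega,\qquad\pi'(\omega,j)=[p]_j\,[x^j]_\omega.$$

They satisfy $\|\pi-\pi'\|_1\le\delta:=(k+m)/M$. Their priors therefore satisfy $\|\mu-\mu'\|_1\le\delta$, and the triangle inequality gives

$$\sum_\omega\mu_\omega\|\pi(\cdot\mid\omega)-\pi'(\cdot\mid\omega)\|_1\le2\delta,$$

with arbitrary conditional laws at states of probability zero. Let $\Pi$ and $\Pi'$ be the corresponding laws of the state and $n$ conditionally i.i.d. signals. Replacing one factor at a time gives $\|\Pi-\Pi'\|_1\le(2n+1)\delta$.

Under $\Pi'$, signal $j$ induces the report $[x^j]$, so $\Pi'$ defines a member $\theta'$ of $\Theta_0$. For a table $h$, set $f(x)=h([x_1],\dots,[x_n])$. Write (2) with $g$ ranging over functions of the signals, which does not change the benchmark. Then $R(f,\theta)$ and $R(h,\theta')$ are suprema over the same integrands, under $\Pi$ and $\Pi'$ respectively. Hence

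$$R(f,\theta)\le R(h,\theta')+B(2n+1)\delta\le R(h,\theta')+\epsilon/2.$$

*Solving the finite game.* It now suffices to run Algorithm 1 on $\Theta_0$ to accuracy $\epsilon/2$. Under every structure in $\Theta_0$ and every state, the order of the reports is uniform given their histogram. So best responses among all tables can be taken to depend only on the histogram. Each structure has at most $(n+1)^k$ histograms, whose probabilities given the state are multinomial. This gives the first time bound.

*Arbitrary signals.* Let $m=2$, $q=\lceil\sqrt{4n/(\eta\epsilon)}\rceil$ and $k=|G_q|=O(\sqrt{n/\epsilon})$. Compute an $\epsilon/2$-optimal aggregator for $\Theta_k^{\mathrm{iid}}$, and let $h$ be its restriction to $G_q^n$. If $\theta\in\Theta^{\mathrm{iid}}$, then $\theta^+\in\Theta_k^{\mathrm{iid}}$. Lemmas 5.2 and 5.3 give

$$R(\hat h,\Theta^{\mathrm{iid}})\le V(\Theta_k^{\mathrm{iid}})+\epsilon\le V(\Theta^{\mathrm{iid}})+\epsilon.$$

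Dynamic programming over histograms evaluates $\hat h$ within the same time bound. ∎

## 8 Conclusion and Discussion

For fixed numbers of conditionally independent agents and states, the minimax aggregator can be approximated in polynomial time with no regularity assumption. A Lipschitz constraint in the binary quadratic problem can be imposed without increasing the time bound of Theorem 6.1.

Several questions remain open. The exponent in Theorem 5.1 grows with $n$ and $m$, and we prove no lower bound showing that it must. For symmetric agents with arbitrarily many signals, our running time is subexponential but not polynomial. Finally, Lemma 5.2 relies on each report being a posterior over the state, so higher-order reports would need a different rounding.
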